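# A square-root barrier for node-robust community detection near the KS threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetric $k$-stochastic block model with average degree $d$ and bias $\varepsilon$ when an adversary rewires an $\eta$ fraction of the nodes. Our main result is an adversary that hides the communities from low-degree polynomials whenever
$$\varepsilon^2 d<\frac{k^2}{(1-\sqrt\eta)^2}.$$
This holds for every fixed $k\ge2$ and $\eta\in(0,1)$, at all degrees from polylogarithmic to $o(n)$. Under the low-degree conjecture, corrupting 1% of the nodes therefore raises the Kesten–Stigum (KS) threshold by more than 23%. The best previous lower bound that we know of gives about 1%.

We prove two converses for large $k$. Above the displayed threshold, the top eigenvalue distinguishes every corrupted block model from an Erdős–Rényi graph, so the threshold is exact for this task. Weak recovery is possible in polynomial time at $(1+O(\sqrt\eta))k^2$, so the square root is also the right order for recovery.

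The proof has two main ingredients: (1) a representation of the hard distribution as a mixture of block models with complex edge probabilities, and (2) a coupling that realizes this distribution by node corruptions.

## 1 Introduction

In the symmetric stochastic block model $\mathsf{SBM}_n(d,\varepsilon,k)$, the labeling $z:[n]\to[k]$ is a uniformly random partition into $k$ equal communities. Given $z$, the graph $G^\circ$ contains each pair $ij$ independently with probability
$$P^\circ_{ij}=\Big(1+\varepsilon\big(\mathbf 1\{z_i=z_j\}-\tfrac1k\big)\Big)\frac dn .$$
Write $\lambda=\varepsilon\sqrt d/k$. Weak recovery is possible in polynomial time above the *KS threshold* $\lambda=1$ [AS18], and low-degree lower bounds indicate that it is hard below it [HS17, BBK+21, DHSS25].

**Node robustness.** An *$\eta$-adversary* sees $(G^\circ,z)$, chooses at most $\eta n$ nodes, and changes their incident edges arbitrarily [AJK+22, LM22]. Ding, Hua, Lindberg, Steurer and Storozhenko [DHL+26] attain the minimax misclassification rate in this model when $\varepsilon^2d\ge Kk^2\log k$ and $\eta$ is small. Their initialization needs only $\varepsilon^2d\ge Kk^2$ and tolerates a corruption fraction independent of $k$. They ask whether this weaker condition suffices for the minimax rate.

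In these results $K$ is an unspecified large constant, and the benchmark is the threshold of the uncorrupted model. This raises the following question.

**Question 1.1.** How small can $K$ be for an efficient algorithm that tolerates an $\eta$ fraction of corrupted nodes?

### 1.1 Results

Throughout, $k\ge2$, $\lambda>0$ and $\eta\in(0,1)$ are fixed, $n\to\infty$, and $\log^{14}n\le d=o(n)$. Set
$$\lambda_*(\eta)=\frac1{1-\sqrt\eta},\qquad D=\big\lfloor\min\{n^{0.1},\,d/\log^{12}n\}\big\rfloor .$$

**Theorem 1.2** (Informal main theorem, see Theorem 5.6). *If $\lambda<\lambda_*(\eta)$, then some $\eta$-adversary produces a graph whose degree-$D$ advantage over $G(n,d/n)$ is $O(1)$. This remains true if the labels of $D$ nodes are revealed.*

The theorem is unconditional. Under the low-degree conjecture it rules out weak recovery in polynomial time (Corollary 5.7), and so gives
$$K\ge(1-\sqrt\eta)^{-2}.$$
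In particular, at $\varepsilon^2d=(1+\delta)k^2$ the tolerable corruption fraction is at most $(1+o_\delta(1))\,\delta^2/4$. For comparison, the only previous bound that we know of deletes random nodes and gives $\eta\le\delta$ [DdHS23, Claim D.1].

The theorem also constrains Question 1.2 of [DHL+26], which allows $\eta\le\exp(-C_{d,\varepsilon}/k)$, where $C_{d,\varepsilon}\sim\varepsilon^2d/4$ in our regime. For $k=2$ and $\varepsilon^2d=3.2k^2$ this permits $\eta=0.2$, and $\lambda_*(0.2)^2>3.27$. Under the conjecture, the universal constant in that question must exceed $3.2$.

The next two results show that Theorem 1.2 is tight.

**Theorem 1.3** (Detection above the threshold). *If $\lambda>\lambda_*(\eta)$ and $k\ge k_0(\lambda,\eta)$, then a test based on the top eigenvalue distinguishes the output of every $\eta$-adversary from $G(n,d/n)$ with probability $1-o(1)$.*

**Theorem 1.4** (Robust weak recovery). *There is a universal constant $C$ such that, if $\eta\le1/(4C^2)$, $\lambda\ge1+C\sqrt\eta$ and $k\ge k_0(\eta)$, then a polynomial-time algorithm achieves weak recovery against every $\eta$-adversary with probability $1-o(1)$.*

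Assuming the conjecture, the answer to Question 1.1 for weak recovery of many communities is thus $K=1+\Theta(\sqrt\eta)$ for small $\eta$.

**Open problem.** We determine the exact threshold for testing against an uncorrupted Erdős–Rényi graph as $k\to\infty$. For recovery, we do not determine the constant in front of $\sqrt\eta$. We also do not treat constant $d$, or $k$ growing with $n$.

### 1.2 Previous work

**Robust algorithms at the KS threshold.** Weak recovery above the threshold survives a small constant fraction of node corruptions for $k=2$ [DdHS23], and of edge corruptions for general $k$ [MRW24]. For $k=2$, nearly optimal accuracy survives as well [HHM+26]. In these works the tolerated fraction depends on the distance to the threshold, and its order is not determined.

**Robustness that moves the threshold.** Moitra, Perry and Wein [MPW16] showed that a monotone adversary moves the threshold of the sparse two-community model. That adversary may touch every node but must respect the communities, so its power is incomparable with ours.

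### 1.3 Organization

Section 2 explains the ideas, and Sections 3 and 4 collect tools. Section 5 gives the construction and the formal results. We prove the low-degree bound in Section 6 and build the adversary in Section 7. Sections 8 and 9 prove Theorems 1.3 and 1.4. Two counting arguments are deferred to the appendices.

## 2 Techniques

### 2.1 Hiding the honest outliers

Normalize the adjacency matrix so that an Erdős–Rényi graph has spectrum $[-2,2]$. On a random set of $hn$ honest nodes, where $h=1-\eta$, the bulk ends at $2\sqrt h$. If $\lambda\sqrt h>1$, the communities create outliers at $\lambda h+1/\lambda$, as in the spiked Wigner model [FP07]. By interlacing, the adversary cannot remove these outliers. They lie inside $[-2,2]$ exactly when $\lambda\le\lambda_*(\eta)$.

Rewiring the corrupted nodes at random would push the outliers out of $[-2,2]$ once $\lambda h>1$. Our corrupted nodes instead choose neighborhoods that are nearly orthogonal to the Krylov space generated by the labels in the honest graph.

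### 2.2 Analyzing the attack

**Complex edge probabilities.** A near-orthogonality constraint reduces variance, which mixing over product measures cannot do. An imaginary mixture can: averaging $N(\iota g,1)$ over $g\sim N(0,r)$ gives $N(0,1-r)$, where $\iota=\sqrt{-1}$. We use this to write our distribution as a mixture of block models with a complex symmetric mean matrix $T$. The low-degree advantage is governed by the spectral radius of $T$, which can be below $1$ even though $\|T\|>1$.

**Returning to the block model.** To obtain this representation, we sample the Krylov vectors first and the graph second. The honest subgraph is then no longer exactly a block model, but its likelihood ratio is at most $e^{\xi n}$ for a small $\xi$. Concentration of measure repairs the difference with $2\sqrt\xi\,n$ additional corrupted nodes.

### 2.3 Relation to previous works

Planting a structure so that it does not push out an eigenvalue is an idea of [BKW20, BBK+21]. Those works use it for hardness of certification, and their low-degree analysis of such plantings is for Gaussian matrices. Our recursion for the Krylov vectors is a noisy linear form of Bolthausen's iteration [Bol14]. The repair step is the blowing-up lemma [Mar86], and the filter in Section 9 follows [AJK+22].

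## 3 Preliminary

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let
$$q=d/n,\qquad \sigma^2=q(1-q),\qquad \tau=\frac1{\sigma\sqrt n}=O(\log^{-7}n).$$
For a graph $G$, the matrix $M=M(G)$ has zero diagonal and entries $\tau(G_{ij}-q)$. The *node distance* between two graphs is the least number of nodes that cover all pairs on which they differ.

Let $Z\in\{0,1\}^{n\times k}$ be the membership matrix, $J$ the all-ones matrix, and $X^\circ=ZZ^\top-J/k$. Then $\Gamma=(k/n)X^\circ$ is an orthogonal projector. Let $u_i\in\mathbb R^{k-1}$ be the vertex of the regular simplex indexed by $z_i$, scaled so that $\langle u_i,u_j\rangle=k\mathbf 1\{z_i=z_j\}-1$. Then
$$P^\circ_{ij}=q+\frac{\lambda_n}{\tau n}\langle u_i,u_j\rangle,\qquad \lambda_n=\lambda/\sqrt{1-q}.$$

*Weak recovery* means finding $\hat X\in[-1,1]^{n\times n}$ with $\langle\hat X,X^\circ\rangle=\Omega(n^2)$. Any labeling $\hat Z$ that beats random guessing by a constant gives such a matrix, namely $\hat Z\hat Z^\top$.

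### 3.2 Low-degree advantage

Under $\mathbb Q$, let $G\sim G(n,q)$, and let $z_1,\dots,z_D$ be uniform labels, independent of each other and of $G$. For a law $\mathbb P$ of $(G,z)$, define
$$\operatorname{Adv}(\mathbb P)=\sup_f\frac{\mathbb E_{\mathbb P}f}{\sqrt{\mathbb E_{\mathbb Q}f^2}},$$
where $f(G,z_1,\dots,z_D)$ has degree at most $D$ in $G$ and is arbitrary in the labels.

For a set $\alpha$ of at most $D$ pairs, write $M^\alpha=\prod_{ij\in\alpha}M_{ij}$. For $\beta\in\mathbb Z_k^n$, write $\psi_\beta(z)=\exp(2\pi\iota\sum_i\beta_iz_i/k)$. The functions $n^{|\alpha|/2}M^\alpha\psi_\beta$, with $\beta$ supported on $[D]$, form an orthonormal basis under $\mathbb Q$. Hence $\operatorname{Adv}(\mathbb P)$ is the $\ell_2$ norm of their $\mathbb P$-expectations.

A quantity is *negligible* if it is $n^{-\omega(D)}$. Examples are $e^{-\Omega(d/\log^{10}n)}$ and $e^{-\Omega(n^{0.19})}$. There are $n^{O(D)}$ basis functions, each bounded by $n^{O(D)}$. So a negligible change in total variation, or in every $\mathbb E[M^\alpha\psi_\beta]$, changes the advantage by $o(1)$.

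### 3.3 Probabilistic tools

Besides the inequalities of Hoeffding, Bernstein and McDiarmid, we use the following.

**Fact 3.1** [Fin92]. If the edges are independent and $F_i\ge0$ depends only on pairs containing $i$, then $\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^2)^{1/2}$.

**Fact 3.2** [Str65]. Let $\mu,\mu'$ be laws on a finite metric space, and let $\mathcal E^t$ denote the closed $t$-neighborhood of $\mathcal E$. If $\mu(\mathcal E)\le\mu'(\mathcal E^t)+a$ for all $\mathcal E$, then some coupling has distance at most $t$ with probability at least $1-a$.

**Fact 3.3** [KR05]. Let $F=\sup_c\sum_ec_eY_e$, where the $Y_e$ are independent and centered. Suppose $|c_eY_e|\le b$ and $\sum_e\operatorname{Var}(c_eY_e)\le V$ for all $c$ in the supremum. Then
$$\Pr(|F-\mathbb EF|\ge t)\le2\exp\Big(-\frac{t^2}{2V+4b\,\mathbb EF+3bt}\Big).$$

**Fact 3.4** [BBK20]. Let $W$ be symmetric with zero diagonal and independent centered entries above it. If $\mathbb EW_{ij}^2\le(1+o(1))/n$ and $|W_{ij}|\le\tau$, then $\|W\|\le2+o(1)$, both in expectation and with probability $1-o(1)$.

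**Lemma 3.5.** *Let $r\le1$, and let $g_1,\dots,g_n$ be independent vectors with $\mathbb Ee^{\langle t,g_i\rangle}\le e^{r|t|^2/2}$ for all $t$. Let $\mathcal Q$ be symmetric with zero diagonal blocks and $r\|\mathcal Q\|\le1-c$. Then $\mathbb Ee^{g^\top\mathcal Qg/2}\le\exp(O_c(\|\mathcal Q\|_F^2))$.*

*Proof.* The form is affine in each $g_i$. Replacing the $g_i$ one at a time by $N(0,rI)$ therefore cannot decrease the expectation. The Gaussian expectation is $\det(I-r\mathcal Q)^{-1/2}$, and $\operatorname{Tr}\mathcal Q=0$. ∎

## 4 Statistical properties of the SBM

This section is used only for the two converses. Fix $z$, and let $M^\circ=M(G^\circ)$ and $W=M^\circ-\mathbb EM^\circ$. Then $M^\circ=\lambda\Gamma+W+o(1)$ in operator norm.

For $H\subseteq[n]$, let $W_H$ and $Z_H$ be the restrictions to $H$, padded with zeros. Let $\mu_h$ be the semicircle law of variance $h$. The following lemma is proved in Appendix B.

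**Lemma 4.1.** *Fix $h\in(0,1]$ and a polynomial $p$. Uniformly over deterministic sets $H$ of size $\lceil hn\rceil$, with probability $1-o(1)$:*

1. *$Z_H^\top p(W_H)Z_H=(\int p\,d\mu_h)\,Z_H^\top Z_H+o(n)$.*
2. *If $\int p^2d\mu_h=1$, then the rows $Y_i$ of $Y=p(W_H)Z_H$ with $|Y_i|^2>2$ have total squared norm at most $C_pn/k$, where $C_p$ does not depend on $k$.*

We call the rows in part 2 *heavy*. Now suppose $\lambda\sqrt h>1$, and let $\theta=\lambda h+1/\lambda$. Then $\int(\theta-x)^{-1}d\mu_h=1/(\lambda h)$. Approximating a multiple of $(\theta-x)^{-1}$ uniformly gives, for every $\xi>0$, a polynomial $p$ such that
$$\int p^2d\mu_h=1,\qquad\int\big((\theta-x)p-\lambda h\bar p\big)^2d\mu_h\le\xi^2,\qquad\text{where }\bar p=\int p\,d\mu_h.\tag{4.1}$$

## 5 Construction and results

In Sections 5–7 we assume $\lambda<\lambda_*(\eta)$. Choose $\eta_0\in(0,\eta)$ with $\lambda<\lambda_*(\eta_0)$, and set $h=1-\eta_0$. Then $\lambda h<1+\sqrt{\eta_0}$.

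### 5.1 Parameters

For $L\ge1$ and $r\in(0,1]$, let $B$ be the matrix indexed by $\{0,\dots,L\}$ whose nonzero entries are
$$B_{00}=\lambda h,\qquad B_{t-1,t}=B_{t,t-1}=\sqrt{hr}\quad(1\le t\le L).$$
Let $\Pi:\mathbb R^{L+1}\to\mathbb R^L$ delete the last coordinate.

**Lemma 5.1.** *There are $L$ and $r<1$ such that, for all $r'$ close enough to $r$, the matrix*
$$T_*=\begin{pmatrix}B&\iota\sqrt{r'}\,\Pi^\top\\ \iota\sqrt{r'}\,\Pi&0\end{pmatrix}$$
*has spectral radius less than $1$.*

*Proof.* At $r=1$, the tridiagonal matrix $I+r\Pi^\top\Pi-B$ has diagonal $(2-\lambda h,2,\dots,2,1)$. Eliminating from the last row gives the pivots $a_0,\dots,a_{L-1},a_L-\lambda h$, where
$$a_0=1,\qquad a_{j+1}=2-h/a_j.$$
The sequence $a_j$ increases to $1+\sqrt{1-h}>\lambda h$. So the matrix is positive definite for large $L$, and it stays so for $r$ slightly below $1$. Conjugating by $\operatorname{diag}((-1)^t)$ shows that $I+r\Pi^\top\Pi+B$ is positive definite too.

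Take $r'=r$, and let $(c,c')$ be an eigenvector of $T_*$ with eigenvalue $\chi\ne0$. Then $c\ne0$ and $\chi^2c-\chi Bc+r\Pi^\top\Pi c=0$. Normalizing $c$ and multiplying by $c^*$ gives
$$\chi^2-b_1\chi+b_2=0,\qquad 0\le b_2<1,\quad |b_1|<1+b_2,$$
with $b_1,b_2$ real. Hence $|\chi|<1$. Continuity handles $r'$ near $r$. ∎

Fix such $L$ and $r$, and let $m=L(k-1)$. For $g_0\sim N(0,rI_m)$, define
$$\phi(s)=\mathbb Ee^{\iota\langle g_0,s\rangle+|g_0|^2/2}=(1-r)^{-m/2}\exp\Big(-\frac{r|s|^2}{2(1-r)}\Big).$$

Let $\gamma>0$ be a small constant. Choose $R$ with $\mathbb E[e^{|g_0|^2/2};|g_0|>R]\le\gamma/2$. Let $\nu$ be the law of the vector that equals $0$ with probability $\gamma$, and otherwise equals $g_0\mathbf 1\{|g_0|\le R\}$.

The law $\nu$ is symmetric and satisfies $\mathbb E_\nu e^{\langle t,g\rangle}\le e^{r|t|^2/2}$. Its covariance is $r'I$, where $r'\to r$ as $\gamma\to0$. The atom at zero ensures that
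$$\gamma/2\le\mathbb E_\nu e^{\iota\langle g,s\rangle+|g|^2/2}\le\phi(s)+2\gamma\qquad\text{for all }s.\tag{5.1}$$

### 5.2 The planted distribution

Let $B_n$ be $B\otimes I_{k-1}$ with $\lambda_n$ in place of $\lambda$.

> **Construction 5.2** (The law $\mathbb P^*$).
>
> 1. **Honest set.** Draw the balanced labeling $z$. Let $H$ consist of $\lceil hn/k\rceil$ uniformly random nodes of each community.
>
> 2. **Features.** For $i\in H$, draw a standard Gaussian $v_i=(v_{i,1},\dots,v_{i,L})\in(\mathbb R^{k-1})^L$ and set
> $$x_i=(x_{i,0},\dots,x_{i,L})=h^{-1/2}(u_i,v_{i,1},\dots,v_{i,L}).$$
> Set $x_i=0$ outside $H$. Let $\bar x_i\in\mathbb R^m$ be $x_i$ without its last block. Condition on the following event, which has probability $1-o(1)$:
> $$\max_i|x_i|\le\log n,\quad \sum_i|v_i|^4\le4m^2n,\quad\Big|\frac1n\sum_ix_i\Big|+\Big\|\frac1n\sum_ix_ix_i^\top-I\Big\|\le n^{-0.4}.$$
>
> 3. **Base law.** Let $\mathbb P^0_v$ have independent edges with probabilities $P_{ij}=q+x_i^\top B_nx_j/(\tau n)$. Define
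> $$N_{ij}=\tau(G_{ij}-P_{ij}),\qquad\kappa_{ij}=\frac{\sigma^2}{P_{ij}(1-P_{ij})},\qquad s_i=\sum_{j\ne i}N_{ij}\bar x_j.$$
>
> 4. **Reweighting.** Call row $i$ *good* if each of
> $$\Big\|\sum_{j\ne i}\kappa_{ij}^2N_{ij}^2\bar x_j\bar x_j^\top-I\Big\|,\qquad\Big|\sum_{j\ne i}(\kappa_{ij}-1)N_{ij}\bar x_j\Big|,\qquad\tau|s_i|$$
> is at most $\log^{-2}n$. Draw $G$ with probability proportional to $\mathbb P^0_v(G)\prod_i\Phi_i\mathbf 1\{i\text{ good}\}$, where
> $$\Phi_i=\mathbb E_{g\sim\nu}\prod_{j\ne i}\big(1+\iota\kappa_{ij}N_{ij}\langle g,\bar x_j\rangle\big).$$

We write $\mathbb E^0$ for expectation under $\mathbb P_v^0$. Both $P_{ij}/q$ and $\kappa_{ij}$ are $1+O(\tau\log^2n)$, and $\mathbb E^0N_{ij}^2=1/(\kappa_{ij}n)$. All estimates below are uniform over $z$, $H$ and the allowed $v$.

**Lemma 5.3.** *Under $\mathbb P^0_v$, each row is bad with probability $e^{-\Omega(d/\log^{10}n)}$. If row $i$ is good, then $0<\Phi_i\le\phi(s_i)+2\gamma+o(1)$.*

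*Proof.* The matrix in the first condition has mean of norm $o(\log^{-2}n)$, and the two vectors have mean zero. After centering, every coordinate of the three quantities has the form $\tau^2\sum_jc_j(G_{ij}-P_{ij})$ with $|c_j|=O(\log^3n)$. Bernstein's inequality gives the first claim.

Since $\nu$ is symmetric, $\Phi_i$ is real. Put $t_j=\kappa_{ij}N_{ij}\langle g,\bar x_j\rangle=O(\tau\log n)$. On a good row,
$$\sum_j\log(1+\iota t_j)=\iota\langle g,s_i\rangle+|g|^2/2+o(1),$$
uniformly for $|g|\le R$. Now apply (5.1). ∎

### 5.3 Formal results

We prove the next two theorems in Sections 6 and 7. Both hold for every sufficiently small $\gamma$.

**Theorem 5.4** (The planting is quiet). $\operatorname{Adv}(\mathbb P^*)=O(1)$.

**Theorem 5.5** (The planting is a node corruption). *For some $\eta$-adversary, the joint law of its output and $z$ is within total variation distance $e^{-\Omega(n)}$ of $\mathbb P^*$.*

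Since $e^{-\Omega(n)}$ is negligible, the main theorem follows.

**Theorem 5.6** (Main theorem). *Fix $k\ge2$, $\eta\in(0,1)$ and $0<\lambda<1/(1-\sqrt\eta)$, and let $\log^{14}n\le d=o(n)$. There is an $\eta$-adversary for $\mathsf{SBM}_n(d,\lambda k/\sqrt d,k)$ such that the joint law $\mathbb P$ of its output and $z$ satisfies $\operatorname{Adv}(\mathbb P)=O(1)$.*

We use the low-degree conjecture in the form of [DHSS25, Conjecture 1.3], applied to our pair $(\mathbb P,\mathbb Q)$. It says that bounded advantage excludes polynomial-time tests that accept with probability $\Omega(1)$ under $\mathbb P$ and $o(1)$ under $\mathbb Q$. For $d=n^{\Omega(1)}$ our degree $D$ is $n^{\Omega(1)}$, as in that formulation. This is an assumption about our pair; fully general versions of the conjecture have counterexamples [BHJK25].

**Corollary 5.7.** *Under this conjecture, if $\lambda<\lambda_*(\eta)$, then no polynomial-time algorithm achieves weak recovery with probability $\Omega(1)$ against all $\eta$-adversaries.*

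*Proof.* Suppose an algorithm achieves $\langle\hat X,X^\circ\rangle\ge cn^2$. Run it on a random relabeling of $G$ and undo the relabeling. Using the revealed labels, accept if $\hat X_{ij}X^\circ_{ij}$ has average at least $c/2$ over $\lfloor D/2\rfloor$ fixed disjoint pairs in $[D]$.

Under $\mathbb Q$, these terms are independent and centered given $\hat X$, so the test accepts with probability $e^{-\Omega(D)}$. Under $\mathbb P^*$, exchangeability makes the pairs a uniform sample without replacement. This is within total variation $O(D^2/n)$ of an independent sample. So the test accepts with probability $\Omega(1)$ under $\mathbb P^*$, and hence under $\mathbb P$. ∎

## 6 Low-degree bound via complex edge probabilities

Fix $z,H,v$. Let $g_1,\dots,g_n\sim\nu$ be independent, and set
$$a_{ij}=\langle g_i,\bar x_j\rangle,\qquad w_{ij}=1+\iota\kappa_{ij}N_{ij}a_{ij}.$$
Then $\prod_i\Phi_i=\mathbb E_g\prod_{i<j}w_{ij}w_{ji}$. Define
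$$\omega(g)=\prod_{i<j}\mathbb E^0[w_{ij}w_{ji}]=\prod_{i<j}\Big(1-\frac{\kappa_{ij}a_{ij}a_{ji}}n\Big)>0,\qquad T_{ij}=\frac{\mathbb E^0[M_{ij}w_{ij}w_{ji}]}{\mathbb E^0[w_{ij}w_{ji}]}.$$
Using $\mathbb E^0N_{ij}^3=\tau(1-2P_{ij})/(\kappa_{ij}n)$, we find
$$nT_{ij}=x_i^\top B_nx_j+\iota(a_{ij}+a_{ji})-\tau e_{ij}+O\Big(\frac{\log^3n}n\Big),\tag{6.1}$$
where $e_{ij}=\kappa_{ij}(1-2P_{ij})a_{ij}a_{ji}$. We define $T_{ii}$ by the first two terms of (6.1).

### 6.1 The mixture representation

**Lemma 6.1.**

1. *$\mathbb E\omega=\Omega(1)$ and $\mathbb E\omega^{1/\sqrt r}=O(1)$. Both bounds persist if any set of the $g_i$ is replaced by zero.*
2. *For every $\alpha$, the difference between $\mathbb E^0[M^\alpha\prod_i\Phi_i\mathbf 1\{i\text{ good}\}]$ and $\mathbb E_g[\omega\prod_{ij\in\alpha}T_{ij}]$ is negligible.*

*Proof.* (1) We have $\log\omega\le-g^\top\mathcal Qg/2$, where $\mathcal Q$ has zero diagonal blocks and off-diagonal blocks $\kappa_{ij}\bar x_j\bar x_i^\top/n$. Thus $\|\mathcal Q\|_F=O(1)$.

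Setting $\kappa_{ij}=1$ and restoring the diagonal blocks changes $\mathcal Q$ by $o(1)$ in Frobenius norm. The resulting form is $\frac1n\operatorname{Tr}[(\sum_ig_i\bar x_i^\top)^2]$, whose absolute value is at most $(1+o(1))\sum_i|g_i|^2$. So $\|\mathcal Q\|\le1+o(1)$, and Lemma 3.5 gives the upper bound.

For the lower bound, Jensen's inequality and $\log(1-y)\ge-y-y^2$ for small $y$ give
$$\log\mathbb E\omega\ge-\sum_{i<j}\kappa_{ij}^2\,\mathbb Ea_{ij}^2\,\mathbb Ea_{ji}^2/n^2=-O(1).$$

(2) Without the indicators, the two sides are equal by independence of the edges. Expand
$$\prod_i\mathbf 1\{i\text{ good}\}=\sum_{F\subseteq[n]}(-1)^{|F|}\prod_{i\in F}\mathbf 1\{i\text{ bad}\},$$
and fix $F\ne\emptyset$ and $g$.

Since $|T_{ij}|\le1$, the pairs disjoint from $F$ integrate to a number of modulus at most $\omega(g)$, evaluated with $g_i=0$ on $F$. On the other pairs, use $|M_{ij}|\le1$ and $|1+\iota t|\le e^{t^2/2}$. Their contribution is at most $\mathbb E^0\prod_{i\in F}\Psi_i$, where
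$$\Psi_i=\mathbf 1\{i\text{ bad}\}\exp\Big(2R^2\log^2n\sum_jN_{ij}^2\Big).$$

The exponential has fourth moment $e^{O(\log^2n)}$, because $N_{ij}^2\log^2n=o(1)$. By Cauchy–Schwarz and Lemma 5.3, $\varsigma=\max_i(\mathbb E^0\Psi_i^2)^{1/2}$ is negligible. By Fact 3.1 and part 1, the terms with $F\neq\emptyset$ sum to $O((1+\varsigma)^n-1)$, which is negligible. ∎

### 6.2 The mean matrix is tame

Call a complex symmetric matrix $T$ *tame* if, for all $\ell\ge1$,
$$\max_{i,j}|n(T^\ell)_{ij}|\le n^{0.01},\qquad\|T^\ell\mathbf 1\|_\infty\le n^{-0.35},\qquad\tfrac1n|\mathbf 1^\top T^\ell\mathbf 1|\le n^{-0.7},$$
and $|\operatorname{Tr}T^\ell|\le C\rho^\ell$ for all $\ell\ge3$. Here $C$ and $\rho<1$ are constants.

**Lemma 6.2.** *Except with negligible probability over $g$, the matrix $T$ is tame.*

*Proof.* Apply Hoeffding's inequality, conditionally on $g_i$ for the last quantity below. Except with probability $e^{-\Omega(n^{0.19})}$, each of
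$$\frac1n\sum_jg_j,\qquad\frac1n\sum_jg_jx_j^\top,\qquad\frac1n\sum_jg_jg_j^\top-r'I,\qquad\frac1n\sum_{j\ne i}e_{ij}\quad(i\in[n])$$
has norm at most $n^{-0.4}$. Next, $\frac1n\sum_{i\ne j}e_{ij}$ is a quadratic form with zero diagonal blocks and Frobenius norm $O(1)$. By Lemma 3.5, its absolute value is at most $n^{0.2}$ except with negligible probability. Assume all these events.

Let $U$ have rows $n^{-1/2}(x_i,g_i/\sqrt{r'})$. Then $U^\top U=I+o(1)$, and (6.1) gives
$$\|T-U(T_*\otimes I_{k-1})U^\top\|_F=o(1).$$
By Lemma 5.1, some fixed power of $T_*$ has norm at most $1/3$. The same power of $T$ then has norm at most $1/2$, so $\|T^\ell\|=O(\rho^\ell)$ for some $\rho<1$. The trace bound follows from $|\operatorname{Tr}T^\ell|\le\|T\|_F^2\|T^{\ell-2}\|$.

The entries of $nT$ are $O(\log^2n)$. Writing $T^\ell=T\,T^{\ell-2}\,T$ shows that the entries of $nT^\ell$ are $O(\log^4n)$ for $\ell\ge2$.

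Summing (6.1) gives $\|T\mathbf 1\|_\infty=O(n^{-0.4}\log n)$ and $|\mathbf 1^\top T\mathbf 1|=O(n^{0.2})$. For $\ell\ge2$, the remaining bounds follow from
$$\|T^\ell\mathbf 1\|_\infty\le n^{0.01}\|T\mathbf 1\|_\infty,\qquad\mathbf 1^\top T^\ell\mathbf 1=(T\mathbf 1)^\top T^{\ell-1}\mathbf 1.\qquad∎$$

### 6.3 Bounding the advantage

For a uniformly random permutation $\pi$ of $[n]$, let
$$t(\alpha,\beta)=\mathbb E_\pi\Big[\psi_\beta(z\circ\pi)\prod_{ij\in\alpha}nT_{\pi(i)\pi(j)}\Big].$$
The following lemma is proved in Appendix A.

**Lemma 6.3.** *If $T$ is tame and $z$ is balanced, then $\sum n^{-|\alpha|}|t(\alpha,\beta)|^2=O(1)$. The sum is over $|\alpha|\le D$ and $\beta$ supported on $[D]$.*

*Proof of Theorem 5.4.* By symmetry, we can sample $\mathbb P^*$ by fixing $z$ and $H$, running steps 2–4, and relabeling the nodes at random. Give $g$ the probability law proportional to $\omega\cdot\nu^{\otimes n}$. Lemma 6.1, with $\alpha=\emptyset$ for the normalizing constant, gives
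$$n^{|\alpha|/2}\,\mathbb E_{\mathbb P^*}[M^\alpha\psi_\beta]=\mathbb E_{v,g}\big[n^{-|\alpha|/2}t(\alpha,\beta)\big]+\text{negligible}.$$
By Hölder's inequality and Lemmas 6.1 and 6.2, $T$ is tame under this law too, except with negligible probability. We always have $|t(\alpha,\beta)|\le n^{D}$, so the exceptional event contributes negligibly. The triangle inequality in $\ell_2$ and Lemma 6.3 finish the proof. ∎

## 7 Realizing the planting by node corruptions

Fix $z$ and $H$. Let $G_H$ be the subgraph induced on $H$, and let $\mathbb P^\circ$ be its law in the uncorrupted block model.

**Lemma 7.1.** *For every $\xi>0$, if $\gamma$ is small enough, then every set $\mathcal E$ of graphs on $H$ satisfies*
$$\mathbb P^*(G_H\in\mathcal E)\le e^{\xi n}\,\mathbb P^\circ(\mathcal E)+2e^{-n}.$$

*Proof.* For $i\in H$, the weight $\Phi_i\mathbf 1\{i\text{ good}\}$ depends only on $G_H$. For $i\notin H$, it depends only on the pairs from $i$ to $H$. Its mean is then at most $1+\varsigma$, since $\mathbb E^0\Phi_i=1$.

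Write $\varphi_a$ for the density of $N(0,aI)$. By Lemma 6.1, the joint density of $(v,G_H)$ is at most
$$O(1)\cdot\mathbb P_v^0(G_H)\prod_{i\in H}\varphi_1(v_i)\,\Phi_i\mathbf 1\{i\text{ good}\}.\tag{7.1}$$
In particular, given $v$, the density of $G_H$ with respect to $\mathbb P^0_v$ is $O(C_1^n)$, where $C_1=\phi(0)+3$ does not depend on $\gamma$. From here on, sums and products range over $H$.

**Step 1: the residuals are bounded.** By Bernstein's inequality, each coordinate of $s_i$ exceeds $t$ in absolute value with $\mathbb P^0_v$-probability at most $2e^{-t^2/5}$, for $t\le1/(\tau\log^2n)$. Hence
$$\mathbb E^0\big[e^{|s_i|^2/(10m)}\mathbf 1\{i\text{ good}\}\big]\le3m.$$
Fact 3.1, Markov's inequality and the density bound now show that
$$\sum_i|s_i|^2\le C_0n\tag{7.2}$$
with $\mathbb P^*$-probability at least $1-e^{-n}$. The constant $C_0$ does not depend on $\gamma$.

**Step 2: the base likelihood ratio.** We have $P_{ij}-P^\circ_{ij}=\tau\sigma^2b_{ij}$, where
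$$b_{ij}=\sqrt r\big(\langle v_i,\bar x_j\rangle+\langle v_j,\bar x_i\rangle\big).$$
The log-odds of $P_{ij}$ and $P^\circ_{ij}$ differ by $\tau b_{ij}+c_{ij}$, with $c_{ij}=O(\tau^2\log^4n)$. Their Kullback–Leibler divergence is $(1+o(1))b_{ij}^2/(2n)$. Therefore
$$\log\frac{\mathbb P^0_v(G_H)}{\mathbb P^\circ(G_H)}=\sqrt r\sum_i\langle v_i,s_i\rangle+(1+o(1))\sum_{i<j}\frac{b_{ij}^2}{2n}+\sum_{i<j}c_{ij}(G_{ij}-P_{ij}).$$

By Bernstein's inequality, the last sum exceeds $n/\log n$ with $\mathbb P^0_v$-probability $e^{-\Omega(nd/\log^{10}n)}$. By the density bound, it does so with $\mathbb P^*$-probability at most $e^{-n}$. The middle sum equals
$$\frac r2\sum_i|v_i|^2+\frac r{2n}\operatorname{Tr}\Big[\Big(\sum_i\bar x_iv_i^\top\Big)^2\Big]+o(n).$$
The matrix $\frac1n\sum_i\bar x_iv_i^\top$ converges to a multiple of a block shift, which is nilpotent. So the trace term is $o(n)$. Outside the exceptional event, we obtain
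$$\log\frac{\mathbb P^0_v(G_H)}{\mathbb P^\circ(G_H)}\le\sum_i\ell(v_i,s_i)+o(n),\qquad\ell(v,s)=\sqrt r\langle v,s\rangle+\frac r2|v|^2.\tag{7.3}$$

**Step 3: generating the features from the graph.** Define
$$y_{i,1}=\sum_jM_{ij}x_{j,0}-\lambda_nh\,x_{i,0},\qquad y_{i,t}=\sum_jM_{ij}x_{j,t-1}-\sqrt{hr}\,x_{i,t-2}\quad(2\le t\le L).$$
The vector $y_{i,t}$ depends only on $G_H$ and on the blocks $v_{j,t'}$ with $t'<t$. Put $\gamma'=\gamma^{1/(2L)}$. Then for each $G_H$,
$$Q(v\mid G_H)=\prod_{t=1}^L\prod_i\Big[(1-\gamma')\,\varphi_{1-r}(v_{i,t}-\sqrt r\,y_{i,t})+\gamma'\varphi_1(v_{i,t})\Big]$$
is a probability density in $v$.

Set $s_i'=y_i-\sqrt r\,v_i$ and $\ell_i=\ell(v_i,s_i')$. Completing the square gives the identity
$$\varphi_{1-r}(v_i-\sqrt r\,y_i)=\varphi_1(v_i)\,\phi(s_i')\,e^{\ell_i}.$$
Keeping only two terms in the product over $t$, we get
$$Q(v\mid G_H)\ge\prod_i\varphi_1(v_i)\Big[(1-\gamma')^L\phi(s_i')e^{\ell_i}+\sqrt\gamma\Big].\tag{7.4}$$

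**Step 4: comparison.** Since $M_{ij}=N_{ij}+x_i^\top B_nx_j/n$, the conditions on $v$ imply $s_i'=s_i+O(n^{-0.3})$. So we may replace $\ell(v_i,s_i)$ by $\ell_i$ in (7.3). Lemma 5.3 also gives $\Phi_i\le\phi(s_i')+3\gamma$.

By (7.3) and (7.4), the ratio of (7.1) to $\mathbb P^\circ(G_H)\,Q(v\mid G_H)$ is at most
$$e^{o(n)}\prod_i\frac{(\phi(s_i')+3\gamma)e^{\ell_i}}{(1-\gamma')^L\phi(s_i')e^{\ell_i}+\sqrt\gamma}\le e^{o(n)}(1-\gamma')^{-Ln}\prod_i\big(1+3\sqrt\gamma\,e^{\ell_i}\big).$$
With $t_0=\frac14\log(1/\gamma)$, we have
$$\log(1+3\sqrt\gamma\,e^{\ell})\le3\gamma^{1/4}+(\ell-t_0)_+\le3\gamma^{1/4}+t_0^{-1/3}|\ell|^{4/3}.$$

Young's inequality gives $|\ell_i|^{4/3}=O(1+|s_i'|^2+|v_i|^4)$. By (7.2), $\sum_i|\ell_i|^{4/3}\le C_2n$ with $C_2$ independent of $\gamma$. So for small $\gamma$, the ratio is at most $e^{\xi n}$ outside an event of probability $2e^{-n}$. Integrating over $v$ and summing over $\mathcal E$ proves the lemma. ∎

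*Proof of Theorem 5.5.* Choose $\xi$ with $2\sqrt\xi=\eta-\eta_0$. Under $\mathbb P^\circ$, the rows $(G_{ij})_{j<i}$ are independent. Changing one row changes the node distance to a set $\mathcal E$ by at most $1$.

If $\mathbb P^\circ(\mathcal E)\ge e^{-2\xi n}$, McDiarmid's inequality shows that this distance has mean at most $\sqrt\xi\,n$. It then exceeds $2\sqrt\xi\,n$ with probability at most $e^{-2\xi n}$. If instead $\mathbb P^\circ(\mathcal E)<e^{-2\xi n}$, Lemma 7.1 gives $\mathbb P^*(G_H\in\mathcal E)\le3e^{-\xi n}$. In both cases,
$$\mathbb P^*(G_H\in\mathcal E)\le\mathbb P^\circ\big(\mathcal E^{2\sqrt\xi n}\big)+3e^{-\xi n}.$$
By Fact 3.2, we can couple $G_H$ and $G^\circ_H$ within node distance $(\eta-\eta_0)n$, except with probability $3e^{-\xi n}$.

The adversary draws $H$ and samples $G_H$ from this coupling given $G^\circ_H$. It then samples the remaining edges from $\mathbb P^*$ given $(z,H,G_H)$. It outputs $G$ if $G$ is within node distance $\eta n$ of $G^\circ$, and outputs $G^\circ$ otherwise. At most $\eta_0n$ nodes lie outside $H$, so the second case has probability at most $3e^{-\xi n}$. ∎

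## 8 Detection above the threshold

*Proof of Theorem 1.3.* Now let $h=1-\eta$ and $\theta=\lambda h+1/\lambda$. The assumption $\lambda>\lambda_*(\eta)$ gives $\lambda\sqrt h>1$ and $\theta>2$. The test accepts if $\lambda_{\max}(M)\ge(\theta+2)/2$. By Fact 3.4, it rejects $G(n,q)$ with probability $1-o(1)$.

By interlacing, it suffices to show that every principal submatrix of $M^\circ$ of size $\lceil hn\rceil$ has an eigenvalue at least $(\theta+2)/2$. Fix a small $\xi$ and a polynomial $p$ as in (4.1). By Cauchy–Schwarz,
$$\int xp^2d\mu_h+\lambda h\bar p^2\ge\theta-\xi.$$

**A fixed honest set.** Let $H$ have size $\lceil hn\rceil$, with $n_a$ nodes in community $a$. Let $\mathcal X_H$ be the set of matrices $X\succeq0$ supported on $H\times H$ such that
$$X_{ii}\le2,\qquad\operatorname{Tr}X\le(h+\xi)n,\qquad\|X\|_F^2\le2n^2/k,\qquad\langle\Gamma,X\rangle\ge(h^2\bar p^2-\xi)n.$$
Put $F_H=\sup_{X\in\mathcal X_H}\langle W,X\rangle$ and $Y=p(W_H)Z_H$.

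Apply Lemma 4.1(1) to $p^2$, $xp^2$ and $p$. With probability $1-o(1)$, and up to errors $o(n)$,
$$Y^\top Y=\operatorname{diag}(n_a),\qquad\langle W,YY^\top\rangle=hn\int xp^2d\mu_h,$$
$$\langle\Gamma,YY^\top\rangle=\bar p^2\,\frac{k-1}n\sum_an_a^2\ge\Big(1-\frac1k\Big)h^2\bar p^2n.$$
Setting the heavy rows of $Y$ to zero changes both inner products by $O(n\sqrt{C_p/k})$, and cannot increase $\|YY^\top\|_F$. So for large $k$, the resulting Gram matrix lies in $\mathcal X_H$. Hence $F_H\ge(h\int xp^2d\mu_h-\xi)n$ with probability at least $1/2$.

**All honest sets.** Apply Fact 3.3 with $b=4\tau$, $V=5n/k$ and $\mathbb EF_H=O(n)$. It gives
$$\Pr(|F_H-\mathbb EF_H|\ge\xi n)\le2e^{-\xi^2kn/11}\le4^{-n}$$
for large $k$. A union bound shows that $F_H\ge(h\int xp^2d\mu_h-3\xi)n$ for all $H$ simultaneously. The maximizer $X$ satisfies
$$\langle M^\circ,X\rangle\ge(h\theta-O(\xi))n,\qquad\operatorname{Tr}X\le(h+\xi)n.$$
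For small $\xi$, the ratio exceeds $(\theta+2)/2$. ∎

## 9 Robust weak recovery

Resampling each pair from $\mathrm{Ber}(q)$ with a fixed probability lowers $\lambda$ and preserves the corruption model. We may therefore assume $\lambda=1+C\sqrt\eta\le3/2$. Put $\theta=\lambda+1/\lambda$ and $\Delta=\theta-2$, so that $\frac23C^2\eta\le\Delta\le\frac16$. In this section, implicit constants are universal.

> **Algorithm 9.1** (Robust weak recovery).
>
> **Input:** the matrix $M=M(G)$ of the corrupted graph.
>
> 1. While $\|M\|>8$, take a unit eigenvector $y$ whose eigenvalue has the largest absolute value. Sample $i$ with probability $y_i^2$, and set row and column $i$ of $M$ to zero.
> 2. Let $\bar M=M-2I$. Over $X\succeq0$ with all $X_{ii}\le2$, maximize
> $$\operatorname{val}(X)=\sum_i\big(1-|(\bar MX)_{ii}-1|\big)=\langle\bar M,X\rangle-2\sum_i\big((\bar MX)_{ii}-1\big)_+ .$$
>
> **Output:** $X/2$.

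*Proof of Theorem 1.4.* Step 2 is a semidefinite program, so the algorithm runs in polynomial time. We work on the event $\|W\|\le2+o(1)$, on which $\|M^\circ\|\le4$. Write $\bar M^\circ=M^\circ-2I$.

**Filtering.** Let $S_0$ be the corrupted set. In each iteration, $\|M\|\le4+2\|M\|\,|y_{S_0}|$, so $|y_{S_0}|\ge1/4$. Each iteration thus removes a new corrupted node with probability at least $1/16$. With probability $1-o(1)$, the loop ends within $17\eta n$ iterations. Afterwards $M$ agrees with $M^\circ$ outside a set $S$ of at most $18\eta n$ nodes.

**A solution of large value.** Take $p$ from (4.1) with $h=1$ and $\xi=\eta/2$, and let $Y=p(W)Z$. Lemma 4.1(1) gives $\|Y\|_F^2=n+o(n)$. It also gives $\Gamma Y=\bar p\,(Z-JZ/n)$, up to an error of Frobenius norm $o(\sqrt n)$. Hence $E=(M^\circ-\theta I)Y$ satisfies
$$\|E\|_F\le(\xi+\lambda/\sqrt k+o(1))\sqrt n\le\eta\sqrt n$$
for large $k$.

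Split $Y=Y'+Y''$, where $Y''$ consists of the rows that are heavy or lie in $S$. For large $k$, Lemma 4.1(2) gives $\|Y''\|_F^2=O(\eta n)$. The matrix $X'=Y'Y'^\top$ is feasible. Since $\bar M^\circ Y=\Delta Y+E$,
$$\langle\bar M,X'\rangle=\langle Y-2Y'',\Delta Y+E\rangle+\langle Y'',\bar M^\circ Y''\rangle\ge(\Delta-O(\eta))n.$$
With $E'=E-\bar M^\circ Y''$, we also have
$$(\bar MX')_{ii}=\Delta|Y_i'|^2+\langle Y_i',E_i'\rangle\le\tfrac12+\sqrt2\,|E_i'|\le1+|E_i'|^2.$$
Since $\|E'\|_F^2=O(\eta n)$, it follows that $\operatorname{val}(X')\ge(\Delta-O(\eta))n$.

**Large value implies correlation.** Let $X$ be optimal and $H=[n]\setminus S$. Write $X_H$ and $X_S$ for the padded principal submatrices. Then
$$\langle\bar M^\circ,X_H\rangle=\sum_{i\in H}(\bar MX)_{ii}-\sum_{i\in S}(\bar MX)_{ii}+\langle\bar M,X_S\rangle\ge\operatorname{val}(X)-22|S|.$$
Here we used $t\ge1-|t-1|$, $-t\ge-1-|t-1|$ and $\|\bar M\|\le10$.

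Since $\bar M^\circ\preceq\lambda\Gamma+o(1)I$, we get $\langle\Gamma,X_H\rangle\ge\Delta n/3$ when $C$ is large. The triangle inequality, applied to a Gram factor of $X$, gives
$$\langle\Gamma,X\rangle^{1/2}\ge\sqrt{\Delta n/3}-\sqrt{2|S|}\ge\sqrt{\Delta n}/2.$$
Thus $\langle X/2,X^\circ\rangle\ge\Delta n^2/(8k)$. ∎

## A Counting bound for tame matrices

*Proof of Lemma 6.3.* The quantity $t(\alpha,\beta)$ is invariant under relabeling, so we may average over the set of $D$ revealed nodes. Write $|\beta|$ for the support size of $\beta$. A fixed support is contained in a random $D$-set with probability at most $(D/n)^{|\beta|}$. It therefore suffices to bound
$$\Sigma=\sum_{|\alpha|\le D,\ |\beta|\le D}n^{-|\alpha|}\,n^{-0.9|\beta|}\,|t(\alpha,\beta)|^2.$$

**Removing injectivity.** Let $V$ consist of the endpoints of $\alpha$ and the support of $\beta$, so that $|V|\le3n^{0.1}$. For a map $f:V\to[n]$,
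$$\mathbf 1\{f\text{ injective}\}=\sum_{\varpi\in\mathrm{Sym}(V)}\operatorname{sgn}(\varpi)\,\mathbf 1\{f\circ\varpi=f\}.$$
A permutation with $|V|-j$ cycles fixes an $n^{-j}$ fraction of all maps, and it moves at most $2j$ points. There are at most $(|V|^2/2)^j$ such permutations. With $\delta=3n^{-0.4}$, the permutations that move exactly the set $F$ thus have total weight at most $2\delta^{|F|}$. At least half of all maps are injective.

Let $\mathfrak a$ be a connected graph with at least one edge, and let $F$ be a set of its vertices. Fix the images of $F$, and average $\prod_{ij\in\mathfrak a}nT_{f(i)f(j)}$ over independent uniform images of the other vertices. Let $\Lambda(\mathfrak a,F)$ be the largest modulus of this average.

Conditioning on the images of the moved points, we find that $|t(\alpha,\beta)|$ is at most $4$ times a product over the components of $(V,\alpha)$:

- A component $\mathfrak a$ with edges contributes $\sum_F\delta^{|F|}\Lambda(\mathfrak a,F\cup F')$, where $F'$ is the support of $\beta$ in $\mathfrak a$.
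- An isolated vertex contributes $\delta$. Unless it is moved, its character averages to zero, because $z$ is balanced.

Define $b(\mathfrak a)=\sum_F(3\delta)^{|F|}\Lambda(\mathfrak a,F)$. Since $kn^{-0.45}\le\delta$, the weighted sum of the squared contributions of $\mathfrak a$, over all values of $\beta$ on $\mathfrak a$, is at most $b(\mathfrak a)^2$. The isolated vertices have total weight at most $kn^{0.1}\delta^2=o(1)$. Therefore
$$\Sigma\le16\exp\Big(o(1)+\sum_{\mathfrak a}n^{-|\mathfrak a|}b(\mathfrak a)^2\Big),$$
where $\mathfrak a$ ranges over the connected subgraphs of $K_n$ with between $1$ and $D$ edges.

**Cycles.** For a cycle of length $\ell$, we have $\Lambda(\mathfrak a,\emptyset)=|\operatorname{Tr}T^\ell|$, and $\Lambda(\mathfrak a,F)\le n^{0.01|F|}$ for $F\neq\emptyset$. So $b(\mathfrak a)\le C\rho^\ell+O(n^{-0.29})$. There are at most $n^\ell/(2\ell)$ such cycles, so all cycles together contribute $O(1)$.

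**Other graphs.** Suppose $\mathfrak a$ has $l$ leaves and decomposes into $y$ maximal paths whose interior vertices have degree two. Fix the images of $F$ and of all vertices of degree at least three. This cuts $\mathfrak a$ into at most $y+|F|$ segments.

A segment of length $\ell$ averages to $n(T^\ell)_{ij}$, $(T^\ell\mathbf 1)_i$ or $\frac1n\mathbf 1^\top T^\ell\mathbf 1$, according as it has zero, one or two free ends. Tameness therefore gives
$$b(\mathfrak a)\le n^{0.01y}\big(n^{-0.35}+9n^{-0.39}\big)^l\big(1+9n^{-0.39}\big)^{2D}\le2n^{0.01y-l/3}.$$

The degrees that are at least three sum to $2y-l$. Hence
$$|V(\mathfrak a)|-|\mathfrak a|\le\frac l2-\frac{2y-l}6=\frac{2l}3-\frac y3.$$
All copies of one isomorphism type thus contribute at most $4n^{(0.02-1/3)y}$.

A type is specified by the endpoints and the length of each path, so there are at most $((y+1)^2D)^y\le(4n^{0.3})^y$ types. The total contribution is at most
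$$4\sum_{y\ge1}\big(4n^{0.32-1/3}\big)^y=o(1).\qquad∎$$

## B Proof of the statistical properties

*Proof of Lemma 4.1.* We use the moment method. Consider $1/n$ times a sum, over a bounded number of walks in $H$ from a common root, of the product of their entries in $W$ times a bounded deterministic weight.

In expectation, an edge contributes $0$ if it is used once, $(1+o(1))/n$ if it is used twice, and $o(1/n)$ if it is used more often. A connected graph has at most one more vertex than it has edges. So the expectation is $O(1)$, and only trees with every edge used exactly twice contribute to its limit.

Two terms of the sum are independent unless they share an edge, in which case their union is connected. The variance is therefore $O(1/n)$, and it suffices to compute expectations.

For part 1, a walk that uses every edge of a tree twice is closed. Such walks are counted by the Catalan numbers, which give the moments of $\mu_h$.

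For part 2, write $A=p(W_H)$. For $i\in H$,
$$|Y_i|^2=(A^2)_{ii}+O_i,\qquad O_i=\sum_{j\ne l,\ z_j=z_l}A_{ij}A_{il}.$$
Two closed walks that together use every edge of a tree twice are edge-disjoint. It follows that $\frac1n\sum_{i\in H}((A^2)_{ii}-1)^2\to0$.

In every term of $O_i^2$, two distinct vertices must lie in the same community. This divides the bound on the number of terms by $k$. Hence
$$\sum_{i\in H}(|Y_i|^2-1)^2\le\frac{C_pn}{2k}$$
with probability $1-o(1)$, for a constant $C_p$ that does not depend on $k$. Since $t\le2(t-1)^2$ for $t\ge2$, part 2 follows. ∎
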